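\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem*{defn*}{Definition}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}

\begin{document}

\title{Local models for the three-qubit GHZ state and the pseudorandomness of the M\"obius function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $p^*$ be the visibility above which the noisy three-qubit GHZ state violates some full-correlation Bell inequality, with any number of projective measurements. Brierley, Navascu\'es and V\'ertesi used Gilbert's algorithm to show that $p^*\le 0.4932$, and later heuristic computations with up to 224 settings settle at $0.49132$. These digits agree with $p_0=2\pi^3/(105\zeta(3))=0.4913209\ldots$, which we obtain as the visibility of an explicit local model. Our main result is that this constant is nevertheless not the threshold: $p^*>p_0$. The proof uses the Gowers uniformity of the M\"obius function and gives no explicit value for the gap. We also disprove, for three parties and 23 settings, the conjecture that the symmetrised local polytope is a cross-polytope. Finally, we construct a local model for all projective measurements, marginals included, at visibility $0.487$. The previous bound was $0.4637$.
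\end{abstract}

\section{Introduction}

Finding how much noise an entangled state tolerates before its correlations become classical is a membership problem for a convex set. Upper bounds come from separating hyperplanes, that is, from Bell inequalities, and numerical methods produce these for ever larger numbers of measurement settings. To know how far such bounds can still move, one needs a local model that works for all settings at once.

The basic tripartite example is the noisy Greenberger--Horne--Zeilinger (GHZ) state
\[
\rho(p)=p\,|GHZ\rangle\langle GHZ|+(1-p)\frac{\mathbb I}{8},\qquad |GHZ\rangle=\frac{|000\rangle+|111\rangle}{\sqrt2}.
\]
Let party $i$ measure the $\pm1$-valued observable $A_i$ whose Bloch vector has latitude $x_i$ and azimuth $\theta_i$. Then
\begin{gather}
\langle A_1A_2A_3\rangle=p\cos x_1\cos x_2\cos x_3\cos(\theta_1+\theta_2+\theta_3),\label{full}\\
\langle A_iA_j\rangle=p\sin x_i\sin x_j\quad(i\ne j),\qquad \langle A_i\rangle=0.\label{marg}
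\end{gather}
A finite table of correlators is \emph{classical} if it is a convex combination of tables produced by deterministic local strategies. There are two natural thresholds.

\begin{defn*}
Correlation threshold: $p^*$ is the largest $p$ for which the correlators (\ref{full}) are classical for every finite choice of settings.
\end{defn*}

\begin{defn*}
Projective threshold: $p_{\rm proj}$ is the largest $p$ for which (\ref{full}) and (\ref{marg}) together are classical for every finite choice of settings.
\end{defn*}

\noindent Clearly $p_{\rm proj}\le p^*$. Each party can produce its factor $\cos x_i$ by adding local noise, so $p^*$ is determined by equatorial measurements.

Mermin's inequality \cite{mermin} gives $p^*\le1/2$, and V\'ertesi and P\'al \cite{VP} lowered this to $0.4961$. Brierley, Navascu\'es and V\'ertesi \cite{BNV} asked for the value of $p^*$ and reached $0.4932$, by running Gilbert's algorithm with 16 equally spaced equatorial settings. Designolle et al.\ \cite{D23} obtained $0.4916$ from the same settings, together with the lower bound $p_{\rm proj}\ge0.4637$. Using symmetry, Designolle, V\'ertesi and Pokutta \cite{DVP} then proved
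\[
0.49129\le p^*<0.49144,
\]
and found the putative value $0.49132$ with 224 settings. They also conjectured that their symmetrised local polytope is always a cross-polytope.

In this work we approach the problem analytically. A mixture of square waves with M\"obius coefficients reproduces (\ref{full}) at visibility
\[
p_0=\frac{2\pi^3}{105\,\zeta(3)}=0.4913209\ldots
\]
This matches every reported digit of the putative value. Moreover, as we will see, the cross-polytope conjecture would imply $p^*=p_0$. We prove that the equality is false. More specifically:

\begin{enumerate}
\item $p^*>p_0$. That is, there is a visibility strictly above $p_0$ at which $\rho(p)$ satisfies every full-correlation Bell inequality, for any number of projective measurements (Section \ref{sec:analysis}).
\item The symmetrised tripartite polytope of \cite{DVP} with $n$ settings is not a cross-polytope for $n=23$, nor for any sufficiently large prime $n$. For sufficiently large prime $n$, mixtures of its square-wave vertices do not even reach the critical GHZ point (Section \ref{sec:numerics}).
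\item $p_{\rm proj}\ge0.487$. This shortens the known interval for $p_{\rm proj}$ by a factor of six (Section \ref{sec:proj}).
\end{enumerate}

The first result has an arithmetic cause. A Bell inequality that is tight at $p_0$ must have Fourier coefficients that follow the M\"obius function. By the work of Green, Tao and Ziegler \cite{GT10,GT12,GTZ}, these coefficients look random on short arithmetic progressions, and so some progressions are strongly biased. The three parties can exploit such a progression to exceed the supposed classical bound. The argument is by contradiction. It does not determine $p^*$, and the difference $p^*-p_0$ may be extremely small.

\section{Description of the square-wave model}
\label{sec:model}

The idea of recovering a cosine by mixing dilated copies of another correlation function goes back to Krivine's proof that $K_G(2)=\sqrt2$ \cite{krivine}. Branciard and Gisin \cite{BG} used it to simulate GHZ correlations with communication, and the function $2T$ below appears in their paper. We use it here without communication.

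\paragraph{Response functions}
A \emph{response function} is a measurable $f:\mathbb R\to[-1,1]$ with $f(t+\pi)=-f(t)$. Fourier coefficients and convolutions are taken with respect to $dt/2\pi$ on the circle. Let the parties share independent uniform angles $t_1,t_2$, and put $t_3=-t_1-t_2$. If party $i$ outputs $\pm1$ with mean $f_i(\theta_i-t_i)$, the correlator is $(f_1*f_2*f_3)(\theta)$, where $\theta=\theta_1+\theta_2+\theta_3$. Reflecting all three functions with probability $1/2$ leaves the even part,
\begin{equation}
\sum_{n>0\text{ odd}}2\,\mathrm{Re}\big[\hat f_1(n)\hat f_2(n)\hat f_3(n)\big]\cos n\theta.\label{even}
\end{equation}
The coefficients are absolutely summable by Parseval's identity.

Let $\mathcal A$ be the real Banach space of series $\sum_{n>0\text{ odd}}c_n\cos n\theta$ with norm $\sum|c_n|$. Let $S$ consist of those $E\in\mathcal A$ for which $E(\theta_1+\theta_2+\theta_3)$ is classical on every finite set of angles. The set $S$ is closed, convex and symmetric, it contains all functions (\ref{even}), and
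\[
p^*=\max\{p:\ p\cos\theta\in S\}.
\]
The choice $f_i(t)=\cos nt$ gives $\frac14\cos n\theta\in S$, so $S$ contains the ball of radius $1/4$.

\paragraph{Square waves}
Let $s(t)=\mathrm{sgn}\cos t$, and let $s_k(t)=s(kt)$ for odd $k>0$. Write $\chi(j)=\sin(\pi j/2)$ for the nontrivial character modulo 4. Then $\hat s(j)=2\chi(j)/(\pi j)$ for odd $j\in\Z$. Hence $T_k=s_k*s_k*s_k$ belongs to $S$ and equals $T(k\theta)$, where
\[
T(\theta)=\frac{16}{\pi^3}\sum_{j\ge1}\frac{\chi(j)}{j^3}\cos j\theta .
\]
Let $\mu$ be the M\"obius function and put $\nu=\mu\chi$. Thus $\nu(k)=\pm1$ for odd squarefree $k$, and $\nu(k)=0$ otherwise. Since $\chi$ is completely multiplicative and $\sum_{k|n}\mu(k)=0$ for $n>1$, we have in $\mathcal A$
\begin{equation}
\sum_{k\ge1}\frac{\nu(k)}{k^3}\,T(k\theta)=\frac{16}{\pi^3}\cos\theta.\label{mobius}
\end{equation}
The total weight of this expansion is
\[
Z=\sum_{k\ge1}\frac{\nu(k)^2}{k^3}=\frac89\,\frac{\zeta(3)}{\zeta(6)}=\frac{840\,\zeta(3)}{\pi^6}\approx1.05028 .
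\]

\paragraph{The model}
The parties proceed as follows:
\begin{enumerate}
\item Share the angles $t_i$, and an integer $k$ drawn with probability $\nu(k)^2/(Zk^3)$.
\item Party $i$ outputs $\nu(k)\,s_k(\theta_i-t_i)$.
\end{enumerate}
By (\ref{mobius}), the correlator is $\frac{16}{\pi^3Z}\cos\theta=p_0\cos\theta$. Therefore $p^*\ge p_0$. No other mixture of the functions $\pm T_k$ does better, because the coefficients in (\ref{mobius}) solve a triangular system and are unique.

\section{Analysis of optimality}
\label{sec:analysis}

Throughout this section we assume that $p^*=p_0$, and we derive a contradiction.

\subsection{The supporting Bell inequality}

Under this assumption $p_0\cos\theta$ is a boundary point of $S$. Since the origin is an interior point, the Hahn--Banach theorem gives a continuous linear functional $\Lambda$ on $\mathcal A$ with
\[
\Lambda(p_0\cos\theta)=1,\qquad |\Lambda(E)|\le1\quad\text{for all }E\in S.
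\]
Put $w_n=\frac{16}{\pi^3}\Lambda(\cos n\theta)$ for odd $n\in\Z$, and $w_n=0$ for even $n$. In particular $w_1=Z$.

Replace $\theta$ by $n\theta$ in (\ref{mobius}) and apply $\Lambda$. For odd $n>0$ this gives
\[
w_n=\sum_{k\text{ odd}}\frac{\nu(k)}{k^3}\,\Lambda(T_{kn}).
\]
For $n=1$ the sum equals $Z$, which forces $\Lambda(T_k)=\nu(k)$ whenever $\nu(k)\ne0$. For general $n$ we get $|w_n-\Lambda(T_n)|\le Z-1$. It follows that
\begin{equation}
|w_n|\le2,\qquad \nu(n)\,w_n\ge\tfrac9{10}\,\nu(n)^2\qquad(n\ge1).\label{signs}
\end{equation}
We know nothing about the sign of $w_n$ when $n$ is not squarefree, and we will not need to.

For bounded complex functions on the circle, define the trilinear form
\[
B(f_1,f_2,f_3)=\frac{\pi^3}{16}\sum_{n\in\Z}w_n\,\hat f_1(n)\hat f_2(n)\hat f_3(n).
\]
On response functions this is the value of $\Lambda$ at (\ref{even}), so there $|B|\le1$.

\subsection{Blurred square waves}

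Fix $\eta>0$. For odd $k$ let
\[
u_k(t)=\frac{s_k(t+\eta)+s_k(t-\eta)}2,\qquad v_k(t)=\frac{s_k(t+\eta)-s_k(t-\eta)}2 .
\]
These are response functions, and $|u_k|+|v_k|\le1$. Define the loss caused by blurring as
\[
d_k=1-\nu(k)\,B(u_k,u_k,u_k)\in[0,2]\quad\text{if }\nu(k)\neq0,
\]
and put $d_k=0$ otherwise.

The function $u_k*u_k*u_k$ is the average of the eight translates $T_k(\theta\pm\eta\pm\eta\pm\eta)$. The same averaging multiplies the right-hand side of (\ref{mobius}) by $\cos^3\eta$. Applying $\Lambda$, we find that the total loss is small:
\begin{equation}
\sum_{k\ge1}\frac{d_k}{k^3}=Z(1-\cos^3\eta)\le2\eta^2.\label{budget}
\end{equation}

Blurring leaves the output undecided near the jumps of $s_k$, and the parties can use that freedom. Let $\nu(k)\ne0$, and let $\psi_1,\psi_2,\psi_3$ be $\pi$-periodic measurable functions with values in $[-1,1]$. For any signs $\sigma_i$, the functions $f_i=u_k+\sigma_iv_k\psi_i$ are response functions, so $\nu(k)B(f_1,f_2,f_3)\le1$. Average this inequality over the four sign triples with a prescribed product $\sigma_1\sigma_2\sigma_3$. The terms containing one or two signs cancel. Since the product can be chosen freely, we obtain
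\[
|B(v_k\psi_1,v_k\psi_2,v_k\psi_3)|\le d_k .
\]
Now take all three $\psi_i$ equal to $e^{iat}$, with $a$ even. Splitting into real and imaginary parts gives eight terms, so the bound becomes $8d_k$. The Fourier coefficients of $v_ke^{iat}$ are supported on the progression $a+jk$, $j$ odd, where they equal $2i\chi(j)\sin(jk\eta)/(\pi j)$. Hence
\begin{equation}
|\Phi(a,k)|\le16\,d_k,\qquad
\Phi(a,k):=\nu(k)^2\sum_{j\in\Z\text{ odd}}\chi(j)\left(\frac{\sin jk\eta}{j}\right)^{3}w_{a+jk}.\label{prog}
\end{equation}
This holds for all integers $a$ and all $k\ge1$, because $\Phi(a,k)=0$ if $\nu(k)=0$ or if $a$ is odd.

\subsection{Biased progressions}

We now show that (\ref{prog}) makes each of many dyadic ranges of $k$ contribute a fixed multiple of $\eta^2$ to (\ref{budget}). The only deep input is the following estimate, which we derive in Appendix~A from the Gowers uniformity of $\mu$. Let $j_0>0$ and $j_1,\ldots,j_r$ be fixed distinct nonzero integers, with $r\ge0$. Then
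\begin{equation}
\frac1{X^2}\sum_{a,k=1}^X\nu(a+j_0k)\,b_0(k)\prod_{i=1}^rb_i(a+j_ik)\longrightarrow0\qquad(X\to\infty),\label{unif}
\end{equation}
\emph{uniformly} over all functions $b_0,\ldots,b_r:\Z\to[-1,1]$.

Fix a power of two $L\ge2$. Let $X\to\infty$ through powers of two, and set
\[
\eta=1/X,\qquad I_L=\{k:\ X/(2L)<k\le X/L\},\qquad J=\{1,3,\ldots,L-1\}.
\]
In this subsection $\E$ denotes the average over $1\le a\le X$ and $k\in I_L$. To give extra weight to the biased progressions, we use the Riesz products
\[
R_\pm(a,k)=\prod_{l\in J}\big(1\pm\chi(l)\,\nu(a+lk)\big)\ \ge0 .
\]
By (\ref{prog}),
\begin{equation}
\E\left[\frac{R_+-R_-}2\,\Phi\right]\le16\,\E\left[\frac{R_++R_-}2\,d_k\right].\label{riesz}
\end{equation}

Expand the products on the right. Every term except the constant one contains a factor $\nu(a+lk)$, and tends to zero by (\ref{unif}), with $d_k$ and the indicator of $I_L$ absorbed into $b_0$. So the right-hand side equals $16\,\E[d_k]+o(1)$.

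The left-hand side is the sum, over odd $j\in\Z$ and subsets $U\subset J$ of odd size, of
\[
\E\left[\nu(k)^2\left(\frac{\sin jk\eta}{j}\right)^{3}\chi(j)\,w_{a+jk}\prod_{l\in U}\chi(l)\,\nu(a+lk)\right].
\]
This term is at most $2/|j|^3$ in absolute value for every $X$, so we may pass to the limit term by term. There are two possibilities:
\begin{enumerate}
\item $U$ contains some $l\ne j$. Then the term tends to zero, by (\ref{unif}) with $j_0=l$. The unknown sequence $w$ is absorbed into one of the functions $b_i$.
\item $U=\{j\}$. Then $j\in J$, so $0<jk\eta\le1$ and
\[
\frac{\sin jk\eta}{j}\ge\frac45\,k\eta\ge\frac2{5L}.
\]
The odd squarefree integers have density $4/\pi^2$. For each $k\in I_L$, the number $a+jk$ runs through an interval of length $X$ inside $[1,2X]$. Hence $\E[\nu(k)^2\nu(a+jk)^2]\to(4/\pi^2)^2$. By (\ref{signs}), the term is at least
\[
\frac9{10}\left(\frac2{5L}\right)^{3}\left(\frac4{\pi^2}\right)^{2}-o(1)\ \ge\ \frac{0.009}{L^3}-o(1).
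\]
\end{enumerate}
There are $L/2$ terms of the second kind, so (\ref{riesz}) gives $\E[d_k]\ge0.009/(32L^2)-o(1)$. Consequently, for all sufficiently large $X$,
\begin{equation}
\sum_{k\in I_L}\frac{d_k}{k^3}\ \ge\ \frac{L^3}{X^3}\cdot\frac X{2L}\cdot\E[d_k]\ \ge\ 10^{-4}\,\eta^2 .\label{block}
\end{equation}

The constant in (\ref{block}) does not depend on $L$. Fix $M>2\cdot10^4$, and take $X$ so large that (\ref{block}) holds for each of $L=2,4,\ldots,2^M$. The ranges $I_L$ are disjoint, so $\sum_kd_k/k^3>2\eta^2$. This contradicts (\ref{budget}). Since $p^*\ge p_0$, we conclude that
\begin{equation}
\boxed{\;p^*>\frac{2\pi^3}{105\,\zeta(3)}\;}\label{main}
\end{equation}

The argument is specific to three parties. With $N$ parties the same count gives order $\eta^{N-1}$ for each dyadic range, against a total of order $\eta^2$, and for $N\ge4$ there is no contradiction.

\section{What happens with finitely many settings?}
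\label{sec:numerics}

Let $n$ be an odd prime, and restrict the angles to the grid $\frac\pi n\Z_{2n}$. The symmetrised polytope $\mathcal P_n$ of \cite{DVP} is the convex hull of the even parts of $f_1*f_2*f_3$. Here the $f_i$ are $\pm1$-valued response functions on the grid, and convolutions and Fourier coefficients refer to the uniform measure on it. The conjecture in \cite[Section V]{DVP} says that $\mathcal P_n$ is affinely equivalent to a cross-polytope of dimension $(n+1)/2$. It would then have exactly $n+1$ vertices.

On the grid, $\hat s(j)=\chi(j)/\big(n\sin\frac{\pi j}{2n}\big)$. We use the coordinates
\[
e_j=\frac{\mathrm{Re}\big[\hat f_1(j)\hat f_2(j)\hat f_3(j)\big]}{\hat s(1)^3},\qquad j=1,3,\ldots,n .
\]
For odd $k\le n$, let $V_k$ be the point given by $f_1=f_2=f_3=s_k$. The coordinates of $V_1$ are $\chi(j)\rho_j^3$, where
\[
\rho_j=\frac{\sin(\pi/2n)}{\sin(\pi j/2n)}\le\frac\pi{2j}.
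\]
For $k<n$, the point $V_k$ has the same entries permuted: the entry $\chi(j)\rho_j^3$ moves to the position congruent to $\pm jk$ modulo $2n$. The only nonzero coordinate of $V_n$ is $e_n$.

The modulus $|\hat f(k)|$ is maximal only when $f$ is a translate of $s_k$. Hence $V_k$ is the unique maximiser of $e_k$, and the points $\pm V_k$ are $n+1$ distinct vertices of $\mathcal P_n$. The conjecture therefore requires $\mathcal P_n$ to equal their convex hull $\mathcal Q_n$.

\paragraph{The GHZ point leaves $\mathcal Q_n$}
Fix $p>p_0$. Choose $K$ with $\frac{\pi^3p}{16}\sum_{k\le K}\nu(k)^2/k^3>1$, and for $n>K$ define
\[
\ell(e)=\sum_{j\le K}c_je_j,\qquad c_j=\sum_{m\le K/j}\frac{\nu(m)\,\nu(jm)}{m^3}.
\]
M\"obius inversion gives $\sum_j\chi(j)c_{jk}/j^3=\nu(k)$ for $k\le K$. Let $n\to\infty$. For $k\le K$, an entry of $V_k$ lands in a position at most $K$ only if $jk\le K$, in which case $\rho_j\to1/j$, or if $jk\ge2n-K$, in which case $\rho_j\to0$. So $\ell(V_k)\to\nu(k)$. For $k>K$ we have
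\[
|\ell(V_k)|\le Z\sum_{j\ge3\text{ odd}}\left(\frac{\pi}{2j}\right)^3<1 .
\]
On the other hand, $\ell(p\cos\theta)\to\pi^3pc_1/16>1$. Thus $p\cos\theta\notin\mathcal Q_n$ for all large primes $n$.

This shows that the conjecture would imply $p^*=p_0$. By (\ref{main}), we may instead take $p=p^*$. For all large primes $n$, the point $p^*\cos\theta$ lies in $\mathcal P_n$ but not in $\mathcal Q_n$, and the same is then true of the largest multiple of $\cos\theta$ in $\mathcal P_n$.

\paragraph{An explicit counterexample}
In other directions the conjecture fails for an elementary reason. Take $n=23$ and
\[
\ell(e)=\tfrac65\,e_1-\sum_j\chi(j)\,e_j ,
\]
where sums in this paragraph run over $j=3,5,\ldots,21$. Direct evaluation gives $\sum\rho_j^3<0.055$ and $\sum\rho_j>1.28$. Hence $\ell(V_1)>1.14$, while $|\ell(V_k)|\le1+\frac65\cdot0.055<1.07$ for $k>1$. So $V_1$ maximises $\ell$ over $\mathcal Q_{23}$.

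Now let one party shift its square wave by one grid step. The resulting point $V'\in\mathcal P_{23}$ has coordinates $\chi(j)\rho_j^3\cos(\pi j/23)$, and
\[
\ell(V')-\ell(V_1)=2\sin^2\!\left(\frac\pi{46}\right)\left(\sum\rho_j-\frac65\right)>0 .
\]
Therefore $\mathcal P_{23}\ne\mathcal Q_{23}$, and $\mathcal P_{23}$ is not a cross-polytope.

\section{Application to all projective measurements}
\label{sec:proj}

We now reproduce both (\ref{full}) and (\ref{marg}) at $p=0.487$. Smaller values of $p$ follow by mixing with uniformly random outputs. After relabelling outcomes, we may assume that all latitudes lie in $[0,\pi/2]$. We again blur the square waves, and this time we use the undecided outputs to create the marginals.

\subsection{The general form of the model}

For a latitude $x$, let $\xi=\min(x,\pi/4)$ and $r=\cos x/\cos\xi\le1$. Define $F_0=0$ and, when $\nu(k)\ne0$,
\[
F_k(x,t)=\nu(k)\,\frac r2\,\big[s_k(t+\xi)+s_k(t-\xi)\big].
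\]
The mean of $1-|F_k(x,t)|$ over $t$ is $\frac2\pi\alpha_k(x)$, where
\begin{equation}
\alpha_0(x)=\frac\pi2,\qquad\alpha_k(x)=\frac\pi2(1-r)+r\,\mathrm{dist}(k\xi,\pi\Z).\label{alpha}
\end{equation}
Let $q=\pi^3p/16$, so that $qZ=p/p_0<1$. The model is as follows:
\begin{enumerate}
\item Share $k\ge1$ with probability $q\,\nu(k)^2/k^3$, and $k=0$ with probability $1-qZ$.
\item Share functions $b_{k,1},b_{k,2},b_{k,3}$, specified below, with $|b_{k,i}|\le\alpha_k$. Independently, share the angles $t_i$ and a uniform sign $\sigma$.
\item Party $i$ outputs $\pm1$ with mean $F^{(i)}+\sigma G^{(i)}$, where
\[
F^{(i)}=F_k(x_i,\theta_i-t_i),\qquad G^{(i)}=\frac{b_{k,i}(x_i)}{\alpha_k(x_i)}\big(1-|F^{(i)}|\big),
\]
and $0/0$ is read as $0$.
\end{enumerate}

The single-party averages vanish. In the three-party average, the terms odd in $\sigma$ vanish. So does $F^{(1)}G^{(2)}G^{(3)}$, because adding $\pi$ to both $t_1$ and $t_2$ changes its sign, and likewise its permutations. By (\ref{mobius}), the remaining term $F^{(1)}F^{(2)}F^{(3)}$ has mean
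\[
\frac{16q}{\pi^3}\,\Big(\prod_ir_i\cos\xi_i\Big)\cos(\theta_1+\theta_2+\theta_3),
\]
which is (\ref{full}). Finally, any two of the angles $t_i$ are independent, so
\begin{equation}
\langle A_iA_j\rangle=\frac4{\pi^2}\,\E\big[b_{k,i}(x_i)\,b_{k,j}(x_j)\big],\label{two}
\end{equation}
where $\E$ is now the average over the shared variables.

\subsection{Matching the marginals}

Set $\beta=16^\circ$, $\delta=0.0015$, $H=0.08$, and
\[
g_0=\frac2{\sqrt\pi},\qquad g(x)=g_0\sin x,\qquad y(x)=\max\{g(x)-\delta,\,0\}.
\]
In Appendix~B we show that for every $x$ there is a number $h(x)$ with
\begin{equation}
|h|\le H,\qquad|y\cos\beta-h\sin\beta|\le\alpha_1,\qquad|y\sin\beta+h\cos\beta|\le\frac{\alpha_3}{\sqrt{27}}.\label{three}
\end{equation}
Take $b_{k,i}=0$ for $k\ge5$, and
\[
b_{1,i}=y\cos\beta-h\sin\beta,\qquad b_{3,i}=\sqrt{27}\,(y\sin\beta+h\cos\beta),\qquad b_{0,i}=\frac\pi2z_i,
\]
where the $z_i$ are random functions with $|z_i|\le1$. Write $(f\otimes f')(x_i,x_j)=f(x_i)f'(x_j)$. Then (\ref{two}) becomes
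\begin{equation}
\langle A_iA_j\rangle=\frac{\pi p}4\Big(y\otimes y+h\otimes h+\kappa\,\E[z_i\otimes z_j]\Big),\qquad
\kappa=\frac{\pi^2}4\left(\frac1q-Z\right)>0.0229.\label{kernel}
\end{equation}
We need the bracket to equal $g\otimes g$.

Let $\phi=(g-y)/\delta$ and $\psi=(g+y)/(2g_0)$, both with values in $[0,1]$. Wherever $\phi<1$ we have $\psi<\delta$, so $|3\psi-\phi|\le2$ everywhere. To define the $z_i$, single out one party uniformly at random, and independently choose one of three cases:
\begin{enumerate}
\item With probability $3H^2/\kappa$, that party uses $-h/H$ and the other two use $h/H$. This contributes $-h\otimes h$ to the bracket.
\item With probability $2g_0\delta/\kappa$, that party uses $(3\psi-\phi)/2$ and the other two use $\phi$. This contributes $g_0\delta\,(\phi\otimes\psi+\psi\otimes\phi)=g\otimes g-y\otimes y$.
\item Otherwise, all three use $0$.
\end{enumerate}
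The probabilities are admissible because $3H^2+2g_0\delta<0.0226<\kappa$. The bracket in (\ref{kernel}) is now $g\otimes g$, so $\langle A_iA_j\rangle=p\sin x_i\sin x_j$. Together with the upper bound of \cite{DVP}, this gives
\[
0.487\le p_{\rm proj}<0.49144 .
\]

\section*{Appendix A: averages of the M\"obius function}

Here we prove (\ref{unif}). For a finitely supported $f:\Z\to\mathbb C$ and $m\ge2$, the unnormalised Gowers norm is defined by
\[
\|f\|_{U^m}^{2^m}=\sum_{x\in\Z,\ h\in\Z^m}\ \prod_{\omega\in\{0,1\}^m}\mathcal C^{|\omega|}f(x+\omega\cdot h),
\]
where $\mathcal C$ is complex conjugation. We use the following published theorem: for every fixed $m\ge2$,
\begin{equation}
\|\mu1_{[1,N]}\|_{U^m}^{2^m}=o(N^{m+1})\qquad(N\to\infty).\label{gtz}
\end{equation}
It is due to Green, Tao and Ziegler \cite{GT10,GT12,GTZ}. See \cite[Theorems 1.3 and 1.4]{TT} for this formulation and a quantitative version. The norm is unchanged when $f(x)$ is multiplied by $i^{\pm x}$, and $\chi(x)=(i^x-i^{-x})/(2i)$. By the triangle inequality, (\ref{gtz}) also holds with $\nu$ in place of $\mu$.

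The rest is the standard generalised von Neumann argument \cite{gowers,GT10}. Let $N=(1+\max_i|j_i|)X$ and $f=\nu1_{[1,N]}$. Choose a prime $P$ with $2N<P\le4N$, and identify $\Z_P$ with the integers in $(-P/2,P/2)$. With $m=r+2$, the expression in (\ref{unif}) equals $(P/X)^2A$, where
\[
A=\E_{z\in\Z_P^2}\ f(\ell_0(z))\prod_{i=1}^mf_i(\ell_i(z)).
\]
Here $z=(a,k)$ and $\ell_0=a+j_0k$. The other forms are $a$, $k$ and $a+j_1k,\ldots,a+j_rk$. The functions $f_i$ are bounded by 1 and include the restrictions $1\le a,k\le X$.

For large $P$, no $\ell_i$ with $i\ge1$ is proportional to $\ell_0$. So we can pick $z_i\in\Z_P^2$ with $\ell_i(z_i)=0$ and $\ell_0(z_i)=1$. Replace $z$ by $z+\sum_ih_iz_i$ and average over $h\in\Z_P^m$. The factor $f_i$ does not depend on $h_i$. We apply the Cauchy--Schwarz inequality $m$ times, where the $i$th application removes $f_i$ and duplicates $h_i$. This gives
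\[
|A|^{2^m}\le\E_{x\in\Z_P,\ h\in\Z_P^m}\prod_{\omega\in\{0,1\}^m}f(x+\omega\cdot h)=\frac{\|f\|_{U^m}^{2^m}}{P^{m+1}}=o(1).
\]
The middle equality holds because $P>2N$ excludes wrap-around. The bound does not involve the functions $b_i$, and $P/X$ is bounded. This proves (\ref{unif}).

\section*{Appendix B: existence of $h$}

For fixed $x$, each condition in (\ref{three}) confines $h$ to a closed interval. Three intervals have a common point as soon as they meet in pairs. If $y=0$, take $h=0$. Otherwise $y=g-\delta$. Comparing the distance between the centres with the sum of the radii, the three pairwise conditions become
\begin{align}
g\cos\beta-\alpha_1&\le H\sin\beta+\delta\cos\beta,\tag{B1}\\
g\sin\beta-\alpha_3/\sqrt{27}&\le H\cos\beta+\delta\sin\beta,\tag{B2}\\
g-\alpha_1\cos\beta-\alpha_3\sin\beta/\sqrt{27}&\le\delta.\tag{B3}
\end{align}
By (\ref{alpha}), we have $\alpha_1=x$ and $\alpha_3=\min(3x,\pi-3x)$ for $x\le\pi/4$. For $x\ge\pi/4$ we have $\alpha_1=\alpha_3=\frac\pi2-\frac\pi{2\sqrt2}\cos x$.

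On each of the three ranges in the table below, every left-hand side is therefore a constant plus either $a\sin x-bx$ or $a\sin x+b\cos x$, with $a,b>0$. The first expression is at most $0$ if $a\le b$, and at most $\sqrt{a^2-b^2}-b\arccos(b/a)$ otherwise. The second is at most $\sqrt{a^2+b^2}$. The one exception is (B2) on the middle range. There the left-hand side is increasing, so the bound for the last range applies. Evaluating these formulas gives the following upper bounds.

\begin{center}
\begin{tabular}{|l|ccc|}
\hline
 & (B1) & (B2) & (B3)\\
\hline
$0\le x\le\pi/6$ & $0.0224$ & $0$ & $0.0007$\\
$\pi/6\le x\le\pi/4$ & $0.0224$ & $0.0752$ & $0.0013$\\
$\pi/4\le x\le\pi/2$ & $0$ & $0.0752$ & $0.0013$\\
\hline
right-hand side is at least & $0.0234$ & $0.0773$ & $0.0015$\\
\hline
\end{tabular}
\end{center}

\noindent All three conditions hold on $[0,\pi/2]$, so $h(x)$ exists.

\begin{thebibliography}{99}

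\bibitem{mermin} N. D. Mermin, Extreme quantum entanglement in a superposition of macroscopically distinct states, Phys. Rev. Lett. \textbf{65}, 1838 (1990).

\bibitem{VP} T. V\'ertesi and K. F. P\'al, Nonclassicality threshold for the three-qubit Greenberger-Horne-Zeilinger state, Phys. Rev. A \textbf{84}, 042122 (2011).

\bibitem{BNV} S. Brierley, M. Navascu\'es and T. V\'ertesi, Convex separation from convex optimization for large-scale problems, arXiv:1609.05011 (2016).

\bibitem{D23} S. Designolle, G. Iommazzo, M. Besan\c{c}on, S. Knebel, P. Gel\ss{} and S. Pokutta, Improved local models and new Bell inequalities via Frank-Wolfe algorithms, Phys. Rev. Research \textbf{5}, 043059 (2023). Values are quoted from Table II of the corrected version of arXiv:2302.04721.

\bibitem{DVP} S. Designolle, T. V\'ertesi and S. Pokutta, Symmetric multipartite Bell inequalities via Frank-Wolfe algorithms, Phys. Rev. A \textbf{109}, 022205 (2024); arXiv:2310.20677.

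\bibitem{GT10} B. Green and T. Tao, Linear equations in primes, Ann. of Math. \textbf{171}, 1753 (2010).

\bibitem{GT12} B. Green and T. Tao, The M\"obius function is strongly orthogonal to nilsequences, Ann. of Math. \textbf{175}, 541 (2012).

\bibitem{GTZ} B. Green, T. Tao and T. Ziegler, An inverse theorem for the Gowers $U^{s+1}[N]$-norm, Ann. of Math. \textbf{176}, 1231 (2012).

\bibitem{krivine} J.-L. Krivine, Constantes de Grothendieck et fonctions de type positif sur les sph\`eres, Adv. Math. \textbf{31}, 16 (1979).

\bibitem{BG} C. Branciard and N. Gisin, Quantifying the nonlocality of Greenberger-Horne-Zeilinger quantum correlations by a bounded communication simulation protocol, Phys. Rev. Lett. \textbf{107}, 020401 (2011).

\bibitem{TT} T. Tao and J. Ter\"av\"ainen, Quantitative bounds for Gowers uniformity of the M\"obius and von Mangoldt functions, arXiv:2107.02158.

\bibitem{gowers} W. T. Gowers, A new proof of Szemer\'edi's theorem, Geom. Funct. Anal. \textbf{11}, 465 (2001).

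\end{thebibliography}

\end{document}
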